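# A Counting Proof of the Pseudo-Influence Approximation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-Influence scores a candidate training sample by how far it would move the trained parameters. The main theorem of *Active Agentic Learning* bounds the error of estimating this score from a few checkpoints. The original proof first bounds the distance between two training runs by a discrete Gronwall inequality, and then sums those bounds by comparison with an integral. We replace both stages by **one expansion of the error itself**. Repeated use of the smoothness hypothesis produces products of step sizes at $k$ distinct times, and each such product occurs $k!$ times in the $k$-th power of the total step size. The result is the power series of the claimed bound. The proof is self-contained and preserves every hypothesis and constant.

## 1 Introduction

Measuring the effect of a training sample by retraining is expensive, so practical methods estimate it from the gradients of a single run (Koh & Liang, 2017; Hara et al., 2019; Pruthi et al., 2020). *Active Agentic Learning* (Anonymous, 2027), which we call AAL, uses such an estimator to choose agent trajectories for annotation. Its Theorem 3.2 bounds the estimation error by a training-path term, a checkpoint term and a mini-batch term.

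The last two terms follow from a variance calculation and from a hypothesis. The substance of the theorem is the first term, a multiple of $e^x-1-x$, where $x$ is the smoothness constant times the total step size. **We obtain this function directly as $\sum_{k\ge2}x^k/k!$, by counting.** The technique is classical successive substitution, as in the Peano–Baker series (Baake & Schlägel, 2011). Our contributions are twofold:

- We prove the full theorem with no Gronwall inequality, no closed-form bound on the distance between the runs, and no integral. The case of zero smoothness constant and the theorem's simplified bound are read from the same series.
- We use the expansion to show that the training-path term is optimal up to a factor of two.

Appendix A reviews earlier work, and Appendix B contains the complete proof.

## 2 Why One Expansion Suffices

Let $\Delta^t$ be the difference between the runs with and without the candidate after $t$ steps. Let $\eta_t$ be the step sizes, $\eta_s$ their sum, $\beta$ the smoothness constant, and $H$ a bound on the gradient perturbation. The proof in AAL (Appendix B.2) has two stages.

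**(1) Bounding the displacement.** It derives a recursion for $\|\Delta^t\|$. Gronwall's inequality and $1+x\le e^x$ then give $\|\Delta^t\|\le (H/\beta)(e^{\beta S_t}-1)$, where $S_t=\sum_{i<t}\eta_i$.

**(2) Summing the bounds.** It inserts these estimates into $\beta\sum_t\eta_t\|\Delta^t\|$, compares the sum with an integral by monotonicity, and evaluates the integral. A limit handles $\beta=0$.

The theorem asks only about the accumulated error, so the formula in stage (1) can be bypassed. Smoothness bounds the gradient error at one step by the perturbations and gradient errors at *earlier* steps. The same bound applies to those earlier errors, and so on until no earlier step remains. This leaves one term for each decreasing chain of $k\ge2$ times. Only one of the $k!$ orderings of $k$ distinct times is decreasing, which explains the coefficient $1/k!$. Chains of length one do not appear, because they are what the estimator already accounts for.

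## 3 Method

Sec. 3.1 recalls the score defined in AAL. Sec. 3.2 gives its estimator and the theorem, and Sec. 3.3 discusses tightness. All vector norms are Euclidean, and time indices lie in $\{0,\dots,T-1\}$ unless stated otherwise.

### 3.1 Definition of Pseudo-Influence

Fix a differentiable loss $\ell$, a dataset $\mathcal D=\{z_1,\dots,z_N\}$ and a candidate $z$. Put

$$
F_{\mathcal D}(\theta)=\frac1N\sum_{n=1}^N\ell(z_n;\theta),\qquad
F_{\mathcal D+z}(\theta)=\frac{NF_{\mathcal D}(\theta)+\ell(z;\theta)}{N+1}.
\tag{1}
$$

Run gradient descent on both objectives from a common point $\theta^0$:

$$
\theta_{\mathcal A}^{t+1}=\theta_{\mathcal A}^t-\eta_t\nabla F_{\mathcal A}(\theta_{\mathcal A}^t),
\qquad \mathcal A\in\{\mathcal D,\mathcal D+z\}.
\tag{2}
$$

Here $\eta_t\ge0$ and $\eta_s:=\sum_t\eta_t>0$. Write $\Delta^t=\theta^t_{\mathcal D+z}-\theta^t_{\mathcal D}$ for $0\le t\le T$, and fix a linear projection $\Pi$ of operator norm at most one.

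**Definition 3.1 (AAL).** The finite-horizon pseudo-influence of $z$ is $\mathcal I^\Pi_{p,T}(z)=\|\Pi\Delta^T\|$.

### 3.2 Efficient Approximation

The gradients used by the two runs differ by $h^t+a^t$, where

$$
\begin{aligned}
h^t&=\nabla F_{\mathcal D+z}(\theta^t_{\mathcal D})-\nabla F_{\mathcal D}(\theta^t_{\mathcal D})
=\frac{\nabla\ell(z;\theta^t_{\mathcal D})-\nabla F_{\mathcal D}(\theta^t_{\mathcal D})}{N+1},\\
a^t&=\nabla F_{\mathcal D+z}(\theta^t_{\mathcal D+z})-\nabla F_{\mathcal D+z}(\theta^t_{\mathcal D}).
\end{aligned}
\tag{3}
$$

Only $h^t$ can be computed without retraining. The estimator of AAL therefore discards $a^t$. It draws $t_1,\dots,t_m$ independently from $P(t)=\eta_t/\eta_s$, forms mini-batch estimates $\widetilde h^{t_j}$ of $h^{t_j}$, and returns

$$
\widehat{\mathcal I}^\Pi_{p,m}(z)=\|\widehat\Delta\|,\qquad
\widehat\Delta=-\frac{\eta_s}{m}\sum_{j=1}^m\Pi\widetilde h^{t_j}.
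\tag{4}
$$

#### 3.2.1 Approximation error guarantee

Define $\mu_z=\mathbb E_{t\sim P}[\Pi h^t]$ and $\sigma_z^2=\mathbb E_{t\sim P}\|\Pi h^t-\mu_z\|^2$.

**Theorem 3.2 (Finite-horizon approximation bound; AAL, Theorem 3.2).** *Let $\beta,G,\varepsilon_B\ge0$ be constants such that:*

1. *$\|a^t\|\le\beta\|\Delta^t\|$ at every step;*
2. *$\|\nabla F_{\mathcal D}(\theta^t_{\mathcal D})\|\le G$ and $\|\nabla\ell(z;\theta^t_{\mathcal D})\|\le G$ at every step;*
3. *almost surely, $\|\Pi(\widetilde h^{t_j}-h^{t_j})\|\le\varepsilon_B$ for $j=1,\dots,m$.*

*For each $\rho\in(0,1)$, the following holds with probability at least $1-\rho$:*

$$
\left|\mathcal I^\Pi_{p,T}(z)-\widehat{\mathcal I}^\Pi_{p,m}(z)\right|
\le
\frac{2G}{\beta(N+1)}\left(e^{\beta\eta_s}-1-\beta\eta_s\right)
+\frac{\eta_s\sigma_z}{\sqrt{m\rho}}
+\eta_s\varepsilon_B.
\tag{5}
$$

*The first term is read as zero when $\beta=0$, and it never exceeds $G\beta\eta_s^2e^{\beta\eta_s}/(N+1)$.*

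Appendix B proves the theorem. As in AAL, smoothness is assumed only between corresponding iterates of the two runs. The step sizes may be large or unequal, and the mini-batch errors may be biased or dependent.

### 3.3 Discussion

Every chain in the expansion can contribute to the true error. Take one parameter, $\Pi=1$, $\theta^0=0$, $\beta>0$ and exact gradients, with

$$
\ell(z_n;\theta)=-\tfrac\beta2\theta^2,\qquad
\ell(z;\theta)=-\tfrac\beta2\theta^2-G\theta.
$$

The base run stays at zero. Hence $h^t=-c$ with $c=G/(N+1)$, and $a^t=-\beta\Delta^t$. The hypotheses hold with $\varepsilon_B=0$, we have $\sigma_z=0$, and the estimator equals $c\eta_s$. The update reads $c+\beta\Delta^{t+1}=(1+\beta\eta_t)(c+\beta\Delta^t)$, so the estimation error is exactly

$$
\frac c\beta\Big(\prod_t(1+\beta\eta_t)-1-\beta\eta_s\Big)
=c\sum_{k=2}^T\beta^{k-1}\sum_{i_1>\dots>i_k}\eta_{i_1}\cdots\eta_{i_k}.
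$$

Fix $\eta_s$, set $\eta_t=\eta_s/T$ and let $T\to\infty$. The error tends to half of the first term in Eq. (5). As a bound valid for all $T$, that term therefore cannot be improved by more than a factor of two.

## 4 Conclusion

The training-path error of Pseudo-Influence is bounded by a sum over decreasing chains of at least two steps. Counting these chains gives the exponential term of the theorem in one calculation, and a variance estimate completes the proof.

## Limitations

The simplification concerns the training-path estimate. The split into three errors and the variance calculation are those of AAL, and we reprove them for completeness. Like the original, the theorem concerns parameter displacement under full-batch gradient descent.

## A Detailed Related Works

### A.1 Influence Analysis

Koh & Liang (2017) estimate influence at an optimum, while Hara et al. (2019) follow a perturbation through training. Pruthi et al. (2020) sum gradient contributions over checkpoints, and Tan et al. (2023) sample the checkpoints at random.

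The closest analysis preceding AAL that we know is by Schioppa et al. (2023). Their Theorem 2 identifies the feedback term that additive estimators omit, and is an infinitesimal counterpart of Eq. (6) below. Their Theorem 3 bounds the distance between two runs by a discrete Gronwall argument. The only earlier proof of Eq. (5) known to us is the one in AAL.

### A.2 Successive Substitution

Iterating a linear integral equation and bounding the time-ordered terms by factorials goes back to Peano and Baker; see Baake & Schlägel (2011). Iteration and resolvent kernels are also standard ways to prove Gronwall-type inequalities (Chandra & Davis, 1976; Abramowich, 1983). Amster & Epstein (2023) give an operator treatment that includes the discrete case.

**Comparison with our proof.** We claim no novelty for this technique. The saving comes from applying it to the accumulated error $\sum_t\eta_t\|a^t\|$, where a single pass gives the final bound. Applying it to $\|\Delta^t\|$ would reproduce only the first stage of the original proof.

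The single pass can also be arranged as an induction in the manner of Bellman (1943). By Eq. (7) below, $u_t=H+\beta\sum_{i<t}\eta_i(H+\|a^i\|)$ satisfies $u_{t+1}\le(1+\beta\eta_t)u_t$. We use the expansion because it needs no auxiliary sequence or division by $\beta$, and because it gives both forms of the training-path bound.

## B Proof of the Pseudo-Influence Approximation Bound

*Proof of Theorem 3.2.* Put $H=2G/(N+1)$, so that $\|h^t\|\le H$ by Eq. (3) and hypothesis 2.

**Training path.** Subtracting the two updates in Eq. (2) and summing from $\Delta^0=0$ gives

$$
\Delta^t=-\sum_{i<t}\eta_i\,(h^i+a^i),\qquad 0\le t\le T.
\tag{6}
$$

Hypothesis 1 therefore yields

$$
\|a^t\|\le\beta\sum_{i<t}\eta_i\big(H+\|a^i\|\big).
\tag{7}
$$

Apply Eq. (7) repeatedly, each time to the norm that remains:

$$
\begin{aligned}
\sum_t\eta_t\|a^t\|
&\le H\beta\sum_{t>i}\eta_t\eta_i+\beta\sum_{t>i}\eta_t\eta_i\|a^i\|\\
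&\le\cdots\le H\sum_{k=2}^{T}\beta^{k-1}\sum_{i_1>\dots>i_k}\eta_{i_1}\cdots\eta_{i_k}
\;\le\; H\sum_{k\ge2}\frac{\beta^{k-1}\eta_s^k}{k!}.
\end{aligned}
\tag{8}
$$

After $r$ substitutions the remainder is $\beta^r\sum_{i_0>\dots>i_r}\eta_{i_0}\cdots\eta_{i_r}\|a^{i_r}\|$, which is an empty sum when $r=T$. For the last inequality, multiply out $\eta_s^k=(\sum_i\eta_i)^k$: all terms are nonnegative, and each set of $k$ distinct indices appears in $k!$ orders.

The last series in Eq. (8) is the first term of Eq. (5), including when $\beta=0$. Since $k!\ge2\,(k-2)!$, it is at most $\tfrac12H\beta\eta_s^2e^{\beta\eta_s}$, which is the theorem's final assertion.

**Sampling.** Let $Y=\frac1m\sum_{j=1}^m(\Pi h^{t_j}-\mu_z)$. The summands are independent and centered, so $\mathbb E\|Y\|^2=\sigma_z^2/m$. By Markov's inequality, $\|Y\|\le\sigma_z/\sqrt{m\rho}$ with probability at least $1-\rho$. (If $\sigma_z=0$, then $Y=0$ almost surely.)

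Since $\sum_t\eta_t\Pi h^t=\eta_s\mu_z$, Eqs. (4) and (6) give

$$
\Pi\Delta^T-\widehat\Delta
=-\sum_t\eta_t\Pi a^t+\eta_sY+\frac{\eta_s}{m}\sum_{j=1}^m\Pi\big(\widetilde h^{t_j}-h^{t_j}\big).
$$

With probability at least $1-\rho$, the norms of these three terms are bounded by the three terms of Eq. (5). We use, respectively, Eq. (8) with $\|\Pi\|_{\mathrm{op}}\le1$, the bound on $Y$, and hypothesis 3. The inequality $\big|\|\Pi\Delta^T\|-\|\widehat\Delta\|\big|\le\|\Pi\Delta^T-\widehat\Delta\|$ completes the proof. $\square$
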